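# Size Spectra of Cyclic Entailment Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cyclic proof of an entailment bounds the size of a model, measured in the consequent, by a function of its size measured in the antecedent. The trace value ordering of Rowe and Brotherston says that this *size function* $f$ satisfies $f(n)\le n$ for every $n$. We ask which sets can occur as the set of exceptions, which we call the *spectrum* of the proof, and which functions can occur as size functions.

For abstract cyclic proofs whose progress steps are finite, the answers are complexity classes, selected by the restrictions that Rowe and Brotherston introduced to obtain decidability. The spectra are exactly the sets accepted in linear time, in unary, by nondeterministic counter machines, and dynamic proofs give all of them. The spectra of dynamic, trace injective proofs are exactly the sets accepted, in binary, in simultaneous nondeterministic polynomial time and linear space. Those of balanced proofs are exactly the ultimately periodic sets. Up to adding a polynomial, the finite-valued size functions are exactly the polynomially bounded functions whose subgraph is in nondeterministic linear space, and trace injective proofs give all of them.

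---

We work with the abstract cyclic entailment systems of Rowe and Brotherston [14], and begin by recalling the parts of their framework that we need.

**Definition 1 (Proofs and Traces).** A *cyclic proof* is a finite graph of rule instances, in which the children of a node are its premises. A node without premises is an *axiom*. Each node carries finitely many *left-hand* and *right-hand trace values*. A value at a node may form a *trace pair* with a value on the same side at one of its premises, and each trace pair has an ordinal *weight*.

A *trace* following a path is a sequence of values, linked by trace pairs, along an initial part of the path. The *size* $\mathrm{prog}(\boldsymbol\tau)$ of a finite trace is the sum of its weights, taken from last to first. Every infinite path must have a tail followed by a left-hand trace with infinitely many non-zero weights.

The semantics supplies a partial function $\Theta$, where the ordinal $\Theta(\tau,m)$ is the size of the model $m$ relative to the value $\tau$. Its least value is written $\underline 1$. It is assumed to have the *descending model property*. This says that a model of a conclusion passes to a model of some premise, with left-hand sizes falling by at least, and right-hand sizes by at most, the weights of the trace pairs. The premise can be chosen so as to continue any given right-hand value that can be continued.

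A finite right-hand trace is *maximal* if its last value $\tau$ begins no trace pair at its last node. Consider the models of that node's antecedent on which $\Theta(\tau,\cdot)$ is defined. The trace is *grounded* if $\tau$ has size $\underline 1$ in all of them. The node *equates* a left-hand value with $\tau$ if the two have the same size in all of them. When there are no such models the system may exclude the trace, and a trace that is not excluded is *positive*.

**Definition 2 (Ordering and Restrictions [14]).** Fix a node $\nu$ of a cyclic proof $\mathcal P$, with a left-hand value $\tau_A$ and a right-hand value $\tau_C$. Consider paths from $\nu$, and traces starting with $\tau_A$ or $\tau_C$. A left-hand trace *matches* a maximal right-hand trace along the same path if both end at the same position, at an axiom that equates their last values.

The *ordering* $\tau_C\le^\nu_{\mathcal P}\tau_A$ holds if, for every positive maximal right-hand trace $\boldsymbol\tau$ and path that it follows, some left-hand trace $\boldsymbol\sigma$ along that path is no longer than $\boldsymbol\tau$, has $\mathrm{prog}(\boldsymbol\tau)\le\mathrm{prog}(\boldsymbol\sigma)$, and matches $\boldsymbol\tau$ unless $\boldsymbol\tau$ is grounded.

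A *cycle* is a part of a trace that returns to the same value at the same node. The proof is:

1. *finitely progressing* if all weights on these traces are finite;
2. *trace injective* if, for each premise, no value is the second component of two trace pairs;
3. *dynamic* if every cycle of these traces, on either side, has positive size;
4. *balanced* if any two left-hand cycles of these traces along the same closed path have equal size.

The last two conditions are stated in [14] for simple cycles, which is equivalent when weights are finite. The ordering is shown there to be decidable when all four conditions hold. From now on, a *proof* means a finitely progressing cyclic proof together with a choice of $\nu$, $\tau_A$ and $\tau_C$.

The ordering records one bit of a more detailed relationship, which we now define.

**Definition 3 (Size Function and Spectrum).** A *scenario* consists of a positive maximal right-hand trace $\boldsymbol\tau$ from $\tau_C$, a path of the same length from $\nu$ that it follows, and a number $\beta\in\mathbb N$. We require $\beta=0$ if $\boldsymbol\tau$ is grounded.

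Its *gain* is $\beta+\mathrm{prog}(\boldsymbol\tau)$. Its *cost* is the largest size of a left-hand trace from $\tau_A$ along the path, where $\beta$ is added to the size of each matching trace. The *size function* and the *spectrum* of the proof are
$$f(n)=\sup\{\text{gains of scenarios of cost at most } n\},\qquad \{n\in\mathbb N: f(n)>n\},$$
where $\sup\emptyset=0$.

The number $\beta$ stands for the size that remains when the right-hand trace ends.

**Lemma 4 (Meaning of the Size Function).**

1. The ordering holds if and only if the spectrum is empty.
2. Let $m$ be a model of the antecedent at $\nu$ with $\Theta(\tau_C,m)$ defined. If $\Theta(\tau_A,m)\le\underline 1+n$ and $f(n)$ is finite, then $\Theta(\tau_C,m)\le \underline 1+f(n)$.

*Proof.* (1) The spectrum is empty exactly when no scenario gains more than it costs. For grounded $\boldsymbol\tau$ this is the condition of Definition 2. For other $\boldsymbol\tau$, taking $\beta$ large shows that it holds for all $\beta$ exactly when some matching trace has size at least $\mathrm{prog}(\boldsymbol\tau)$.

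(2) By [14, Lemmas 20 and 21], there are a positive maximal trace $\boldsymbol\tau_{1..\ell}$ from $\tau_C$, a path that it follows, and models $m=m_1,\dots,m_\ell$ of the antecedents on the path, such that
$$\Theta(\tau_C,m)\le\Theta(\boldsymbol\tau_\ell,m_\ell)+\mathrm{prog}(\boldsymbol\tau),\qquad \Theta(\boldsymbol\sigma_k,m_k)+\mathrm{prog}(\boldsymbol\sigma)\le\Theta(\tau_A,m)$$
for every left-hand trace $\boldsymbol\sigma_{1..k}$ from $\tau_A$ along the path. Write $\Theta(\boldsymbol\tau_\ell,m_\ell)=\underline 1+\beta$. If $\beta$ is finite, we have a scenario of cost at most $n$, and the claim follows. If $\beta$ is infinite, then $\boldsymbol\tau$ is neither grounded nor matched. Every finite number in place of $\beta$ then gives a scenario of cost at most $n$, contradicting the finiteness of $f(n)$. ∎

We ask which sets are spectra, and which functions are size functions. The first question is modelled on the spectrum problem for first-order sentences, which Jones and Selman also answered with a complexity class [10]. Our answer to it is as follows, with the classes defined below.

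| Restrictions on the proof | Spectra | Theorem |
|---|---|---|
| balanced, with or without the other two | ultimately periodic sets | 7 |
| none, or dynamic | $\mathrm{LINC}$ | 9 |
| dynamic and trace injective | $\mathrm{NTISP}(\mathrm{poly},\mathrm{lin})$ | 14 |

For trace injectivity alone, the spectra lie between the last two classes, and we do not determine them. We do determine the finite-valued size functions in that case, up to a polynomial (Theorem 16). We do not treat transfinite weights, and the proofs that we construct live in abstract systems rather than in one fixed logic.

The closest earlier results concern orders of growth. Colcombet, Daviaud and Zuleger [3] show that, for a max-plus automaton, the length of the longest word of value at most $n$ is, when finite and unbounded, $\Theta(n^\alpha)$ for a computable rational $\alpha$. Daviaud, Purser and Tcheng [4] decide whether one max-plus automaton is bounded by an affine function of another. Exact comparison of such automata is undecidable [1, 11]. We know of no earlier description of the sets or the exact functions that these comparisons produce.

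It will be convenient to separate the combinatorics from the logic.

**Definition 5 (Trace Graphs).** A *trace graph* is a finite directed multigraph with a root, a set of final vertices, and a finite set $X$ of values containing an initial value $x_0$. Each edge has a *gain* in $\mathbb N$ and a set of pairs in $X\times X$, each with a weight in $\mathbb N$. Traces start with $x_0$ at the root unless we say otherwise.

A *route* is a path from the root to a final vertex. Its gain is the sum of the gains of its edges, and its *cost* is the largest size of a trace following it. The size function and spectrum are defined from routes as they were from scenarios. The graph is:

1. *injective* if no value is the second component of two pairs on one edge;
2. *dynamic* if all cycles of traces have positive size and all reachable cycles of the graph have positive gain;
3. *balanced* if the sizes of any two traces of equal length along the same path differ by at most a constant.

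After a path from the root, a value is *live* if some trace along the whole path ends in it. Its *entry* is the largest size of such a trace. The last vertex and the entries form the *configuration*. The cost of a route is therefore the largest entry that ever occurs on it.

**Lemma 6 (Proofs and Trace Graphs).**

1. Every proof has the size function of some trace graph. The graph is injective, dynamic or balanced whenever the proof has the corresponding property.
2. Every trace graph has the size function of some proof. The proof is trace injective or dynamic whenever the graph has the corresponding property, and balanced if $|X|=1$. Moreover, in its system $f(n)$ is the supremum of $\Theta(\tau_C,m)$ over the models $m$ at $\nu$ with $\Theta(\tau_A,m)\le n$.

*Proof.* (1) The vertices are the pairs of a node and a right-hand value that are reachable from $(\nu,\tau_C)$. Each right-hand trace pair gives an edge whose gain is the weight of that pair. The edge carries the reachable left-hand pairs for the same premise.

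A vertex at which positive maximal traces end is made final if those traces are grounded. Otherwise we give it an edge of gain $0$ to a new final vertex, which has a loop of gain $1$. These two edges carry the pairs $(x,x)$, with weights $0$ and $1$ respectively, for the values $x$ in which a matching trace could end. Going round the loop $\beta$ times, routes correspond to scenarios of the same gain and cost.

Injectivity and dynamism are clearly preserved. If the proof is balanced, deleting simultaneous cycles from two traces of equal length preserves the difference of their sizes, and leaves traces of bounded length, as in [14, Lemma 37]. The new loops increase all surviving traces equally.

(2) If there is no route, replace the graph by a single final vertex. Otherwise delete the vertices that lie on no route. Take one node for each vertex, one for each edge, and one axiom. The premises of a vertex are its outgoing edges, together with the axiom if it is final. The premise of an edge is its target.

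There is one right-hand value $\tau_C$, paired with itself at every step. The step from a vertex to an edge carries the pairs of that edge on the left and its gain on the right. All other steps carry identity pairs of weight $0$. We add one left-hand value that is paired only with itself, with weight $1$ at every step. It ensures the condition on infinite paths, and is not reachable from $\tau_A=x_0$.

Give each node its own antecedent and consequent, and let these nodes be the only rule instances. The models are the finite paths ending at the axiom. A model satisfies just the antecedent and the consequent of its first node. Let $\Theta(\tau,m)$ be the largest size of a trace from $\tau$ following $m$, and exclude nothing.

All sequents in the proof are valid, so the condition on counter-models in [14] is vacuous. Passing from a path to its tail gives the descending model property. Maximal right-hand traces end at the axiom, where $\tau_C$ has size $0$, so they are grounded. Thus scenarios, routes and models at the root correspond, and the remaining claims follow. ∎

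We may therefore argue entirely with trace graphs. Call a graph *tight* if every route has gain at most one more than its cost. The spectrum of a tight graph is the set of costs of the routes for which equality holds. Joining tight graphs at a fresh root gives the union of their spectra. A single edge of weight $n$ and gain $n+1$ has spectrum $\{n\}$.

We shall use two standard facts. If the edges of a finite graph are labelled with vectors of natural numbers, the sums along the paths between two given vertices form a semilinear set [13]. The semilinear sets are those definable in Presburger arithmetic [6]. By quantifier elimination, membership in a fixed semilinear set can be tested in polynomial time and linear space, and the semilinear subsets of $\mathbb N$ are the ultimately periodic ones.

The balanced case is routine, and serves as a baseline.

**Theorem 7 (Balanced Proofs).** The spectrum of a balanced proof is ultimately periodic. Every ultimately periodic set is the spectrum of a balanced, dynamic, trace injective proof.

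*Proof.* Let $D$ bound the differences between traces, and let $h$ be the largest entry seen so far on a path. Every current entry is at least $h-D$, since its trace already had that size when $h$ was attained. The vertex and the differences between $h$ and the entries therefore range over a finite set. Together with the next edge, they determine their own next values and the increase in $h$. So the pairs $(c,g)$ of cost and gain of routes form a semilinear set. The spectrum consists of those $n$ with $c\le n<g$ for some such pair, and is semilinear too.

Conversely, take a finite automaton accepting the set in unary, and let $X=\{x_0\}$. Give each transition weight and gain $1$. Add an edge of weight $0$ and gain $1$ from each accepting state to a new vertex, which is the only final one. This graph is tight and has the required spectrum. ∎

We next remove all three restrictions.

**Definition 8 (Linear Counter Time).** A *counter machine* is a nondeterministic finite control with finitely many counters over $\mathbb N$, which it can increment, decrement and test for zero. A set $S\subseteq\mathbb N$ is in $\mathrm{LINC}$ if some counter machine, started with $n$ in its first counter and the others empty, has an accepting run exactly when $n\in S$, and then has one of length $O(n+1)$.

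In the lower bound below, the representation of a counter by two traces with opposite deviations comes from the undecidability proof in [1]. The compression of counters is the speed-up technique of [5].

**Theorem 9 (Arbitrary and Dynamic Proofs).** Every spectrum is in $\mathrm{LINC}$. Every set in $\mathrm{LINC}$ is the spectrum of a dynamic proof.

*Proof.* **(Upper bound.)** We first shorten routes. The *effect* of a path lists two things: for all $x,x'$, the largest size of a trace from $x$ to $x'$ along the whole path, or $-\infty$; and for all $x$, the largest size of any trace from $x$ following the path. Replacing part of a route by a path with the same ends and a pointwise no larger effect does not increase the cost. By Dickson's lemma, there is a constant $K$ such that every path has such a replacement of length at most $K$.

Suppose a route has cost at most $n$ and gain greater than $n$. Keep at most $n+1$ of its edges whose gains already total more than $n$, and replace the stretches around them. The result has the same two properties and length $O(n+1)$.

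The machine guesses a route and counts its gain. It treats the entries as markers on the interval $[0,n]$, together with fixed markers at $0$ and $n$. The order of the markers is held in the control, and the gaps between neighbours in counters. For each pair $(x,x')$ on the next edge with $x$ live, it duplicates the marker of $x$ and moves the copy right by the weight, rejecting if it would pass $n$. It keeps the rightmost copy for each $x'$, and deletes all other non-fixed markers. There are boundedly many markers throughout.

Duplication and unit moves take constant time. A deletion merges two gaps, which the machine does by emptying one into the other. Consider the run that always empties the smaller, and let $\Phi=\sum_{i<j}\min(g_i,g_j)$, where the $g_i$ are the gaps. Initially $\Phi=0$, and the other operations increase $\Phi$ by $O(1)$. Merging gaps $g\le g'$ takes time $O(1+g)$. It lowers $\Phi$ by at least $g$, because $\min(g+g',c)\le\min(g,c)+\min(g',c)$. The total time is thus $O(n+1)$.

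**(Lower bound.)** Let $S\in\mathrm{LINC}$. Modify its machine so that it starts with empty counters and guesses $n$, placing it in the first counter and in a new counter $D$. On acceptance it empties every counter except $D$ and halts. It can halt with $D=n$ exactly when $n\in S$, and can then do so in $C(n+1)$ steps, for some integer $C\ge1$. Put $K=4C$.

A *round* simulates $K$ steps, idling if the machine has halted, and subtracts $2$ from $D$, which may become negative. Write each counter as $Ku+r$ with $0\le r<K$, and keep $r$ in the vertex. In a round each $u$ changes by some $\epsilon\in\{-1,0,1\}$. To simulate the zero tests of a round it suffices to know $j=\min(u,2)$ at its start, for each counter other than $D$. The round guesses these numbers, and is represented by an edge of gain $2$.

The values are $x_0$, a value $s$, and two values $y^+,y^-$ for each counter. An initial edge of gain $0$ pairs $x_0$ with all the other values, with weight $0$. A round carries the following pairs:

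- $(s,s)$ with weight $2$;
- $(y^\pm,y^\pm)$ with weight $2\pm\epsilon$, for each counter;
- $(y^-,s)$ with weight $2+j$, for each guess $j$;
- $(y^+,s)$ with weight $2-j$, for each guess $j<2$.

After $i$ rounds the entry of $y^\pm$ is $2i\pm u$. The entry of $s$ is at least $2i$, with equality exactly when all guesses have been correct.

When the machine has halted and the residue $r$ of $D$ is $0$ or $1$, a last edge leads to the final vertex. It has identity pairs of weight $r$, and gain $r+1$. A route with $i$ rounds then has gain $2i+r+1$ and cost at least $2i+r$. The cost equals $2i+r$ exactly when all guesses are correct and every $u$ ends at $0$. In that case the guessed $n$ is in $S$, and $n-2i=r$.

Conversely, for $n\in S$ with $n\ge2$, we have $K\lfloor n/2\rfloor\ge C(n+1)$, so such a route exists. The graph is tight and dynamic, and we add $S\cap\{0,1\}$ by single edges. ∎

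This simulation merges traces in every round, so it is far from injective. We now show that a dynamic, injective graph admits only polylogarithmically many essential tests on a route of cost $n$.

In an injective graph, the traces following a route form a tree under extension, with at most $W=|X|$ vertices on each level. If the route has cost at most $n$, define the *budget* $b(v)\ge1$ of a tree vertex $v$ to be $n+1$ minus the size of its trace. Let $\Delta\ge1$ be an integer bounding all weights.

**Lemma 10 (Harmonic Bound).** For a fixed dynamic, injective graph and any route of cost at most $n$,
$$\sum_v \frac1{b(v)}=O\big(\log^W(n+2)\big).$$

*Proof.* Let $N$ be $W$ times the number of vertices of the graph. Budgets do not increase along a branch. No budget occurs more than $N$ times on a branch, since otherwise there would be a cycle of size $0$. So the sum along any branch is at most $\Lambda=N(1+\ln(n+1))$.

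Let $H_w$ be the largest sum over a subtree, consisting of a vertex and all its descendants, with at most $w$ vertices on each level. Put $H_0=0$. In such a subtree choose a longest branch, the *spine*, with budgets $b_0\ge b_1\ge\cdots$. The other vertices form *side trees* attached to the spine. The spine meets every level, so the side trees together have at most $w-1$ vertices on each level.

Call a vertex $v$ of a side tree attached at level $i$ *rich* if $b(v)\ge b_i/2$. A rich vertex on level $j$ has $1/b(v)\le 2/b_j$. Hence the rich vertices contribute at most $2(w-1)\Lambda$.

Suppose a side tree attached at level $i$ has a vertex on level $j$ that is not rich. Then $\Delta(j-i)>b_i/2$. This side tree meets all of the levels $i+1,\dots,j$, and
$$\sum_{i<k\le j}\frac1{b_k}\ \ge\ \frac{j-i}{b_i}\ >\ \frac1{2\Delta}.$$
Each level meets at most $w-1$ side trees, so there are at most $2\Delta(w-1)\Lambda$ side trees of this kind. Each contributes at most $H_{w-1}$. Therefore $H_w\le 2W\Lambda(1+\Delta H_{w-1})$, and the result follows by induction. ∎

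We write $\mathrm{NTISP}(\mathrm{poly},\mathrm{lin})$ for the class of sets accepted, in binary, by a nondeterministic Turing machine that runs in both polynomial time and linear space.

**Lemma 11.** The spectrum of a dynamic, injective trace graph is in $\mathrm{NTISP}(\mathrm{poly},\mathrm{lin})$.

*Proof.* Take a route of cost at most $n$. At each position $i$ where some value is live, let $\mu_i$ be the least budget. Starting from position $0$, cut the route into segments, giving the segment that starts at $i$ the length
$$\ell=\max\big(1,\lfloor(\mu_i-1)/\Delta\rfloor\big).$$
Stop when the route ends, shortening the last segment if necessary, or when no value is live.

Consider a segment from $i$ to $j=i+\ell$ other than the last. We have $\ell\ge\mu_i/(2\Delta)$. Suppose that $\mu_j\le2\mu_i$. Looking at the ancestors of a vertex of least budget on level $j$, we find that $\mu_k\le\mu_j+\Delta(\ell-1)\le3\mu_i$ for $i<k\le j$. Hence
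$$\sum_{i<k\le j}\frac1{\mu_k}\ge\frac1{6\Delta}.$$
By Lemma 10 there are $O(\log^W(n+2))$ such segments. Each of the remaining segments more than doubles $\mu$, so at most $\log_2(n+1)$ of them occur consecutively. There are thus $O(\log^{W+1}(n+2))$ segments in all.

The machine stores the configuration and the gain so far, and makes at most this many moves. A move either follows one edge, checking that no entry exceeds $n$, or jumps over a path of some length $\ell$ with $\Delta\ell$ less than the current least budget. No entry can exceed $n$ on *any* path of that length. To justify a jump it is therefore enough to check that some path has the guessed length, gain and resulting configuration.

For this check, guess the set $L$ of values that are live after the jump, and the ancestor of each before the jump. Consider the finite graph whose states consist of a vertex, the current set of live values, and a map from $L$ to that set. Its transitions follow edges, update the live set, and move each image of the map along a pair. We start with the guessed map and finish with live set $L$ and the identity map.

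By injectivity, the new entry of $x\in L$ is the old entry of its ancestor plus the weights collected for $x$. The possible vectors of length, gain and collected weights form one of finitely many fixed semilinear sets. The machine guesses a vector and tests membership.

It accepts on reaching a final vertex with gain greater than $n$. If no value is live, it instead tests whether some path to a final vertex would raise the gain above $n$, which is again a fixed Presburger condition. Traces of size at most $n$ have length $O(n+1)$, so all stored numbers have $O(\log(n+2))$ bits. ∎

To prove the converse we read routes backwards. For each value we then record the largest size of a trace that *starts* with it. Injectivity now says that each recorded number is used at most once.

**Definition 12 (Verifiers).** A *verifier* is a finite directed multigraph with an initial vertex, final vertices, and finitely many registers, all initially $0$. One register $t$ is the *clock*. Each edge has an output in $\{0,1\}^d$, and simultaneously updates every register by
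$$x:=\max_y\,\big(y+w(y,x)\big).$$
Here $w$ is a partial function depending on the edge, and the maximum of the empty set is $0$. The values of $w$ are positive multiples of $\frac12$, each $y$ is used for at most one $x$, and $w(t,t)=1$.

A run of length $\ell$ from the initial vertex to a final vertex ends with $t\ge\ell$. It is *exact* if it ends with $t=\ell$, and it then *certifies* the sum of its outputs in time $\ell$. The verifier *defines* the set of vectors that it certifies.

Our basic device is a *meter*. This is a register that is cleared at some time $s$, and then increased at each step by $1$ plus a *correction* of at least $-\frac12$. Eventually it is *checked* by feeding it into the clock with weight $1$. If its corrections total $c$, the check preserves exactness precisely when
$$c\le s.$$
A meter started at time $0$ thus performs a sign test. A meter started later has slack $s$, which must be cancelled by a forced period of padding. A padding phase of this kind was used by Almagor, Cadilhac, Mazowiecki and Pérez [2], under the name *climb-back*, for copyless min-plus register automata. We need a max-plus version that can be nested and whose running time is known.

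**Lemma 13 (Closure Properties).**

1. Every semilinear set is defined by a verifier that certifies each member $a$ in time $O(1+\|a\|)$.
2. Relations defined by verifiers are closed under projection, with no change in time. They are closed under conjunction, in time one more than the larger of the two times.
3. If $V$ defines $R\subseteq\mathbb N^d\times\mathbb N^d$, then some verifier $V^+$ defines the transitive closure of $R$. If $V$ certifies the successive links of a chain in times $\ell_1,\dots,\ell_r$, then $V^+$ certifies the pair of its endpoints in time $\sum_{i}2^{r-i}(\ell_i+1)$.

*Proof.* (1) Use only the clock. Choose a linear component, and output its base and any number of copies of its non-zero periods, one unit at a time.

(2) For projection, forget outputs. For conjunction, run both verifiers synchronously from time $0$, letting the one that finishes first idle. For each two coordinates that represent the same variable, start two meters at time $0$ whose corrections are plus and minus half the difference of the outputs. In one last step, check these meters and the second clock against the first clock.

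(3) A run of $V^+$ has a new clock and consists of $r\ge1$ blocks. Block $i$ starts at time $s_i$, where $s_1=0$. It consists of a run $\rho_i$ of $V$ on cleared registers, with output $(a_i,b_i)$, then any number $p_i$ of padding steps, and then one checking step. So
$$s_{i+1}=s_i+|\rho_i|+p_i+1.$$
The verifier outputs $a_1$ and $b_r$, guessing which block is last.

The clock of $V$ ends $\rho_i$ with some value $|\rho_i|+e_i$, where $e_i\ge0$. It is increased by $2$ at each padding step, and is checked at the end of the block. This tests
$$e_i+p_i\le s_i. \tag{A}$$
We also start meters at time $s_i$ and, if $i<r$, check them at the end of block $i+1$. Their corrections are chosen to test
$$p_i\pm\tfrac12(b_i-a_{i+1})_j\le s_i\qquad(1\le j\le d), \tag{B}$$
$$p_i+\tfrac12\big(|\rho_i|+2p_i+1-p_{i+1}\big)\le s_i. \tag{C}$$
Each left-hand side is a sum of contributions of individual steps. These are multiples of $\frac12$ and at least $-\frac12$, as required. Two sets of meters suffice, used for odd and even $i$.

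Suppose the run is exact. We have $p_1\ge0=s_1$. Whenever $p_i\ge s_i$, inequality (A) gives $p_i=s_i$ and $e_i=0$. If $i<r$, then (B) gives $b_i=a_{i+1}$, and (C) gives $p_{i+1}\ge|\rho_i|+2s_i+1=s_{i+1}$. By induction, every $\rho_i$ is exact and their outputs form a chain.

Conversely, given exact runs whose outputs form a chain, the choice $p_i=s_i$ passes all checks. Then $s_{i+1}=2s_i+|\rho_i|+1$, which gives the stated time. ∎

One application of (3) doubles the time at every link, and so allows only $O(\log n)$ links in time $n$. Nesting it allows any fixed power of $\log n$. The subdivision of a computation that we use for this follows Nepomnjaščiĭ [12].

**Theorem 14 (Dynamic, Trace Injective Proofs).** A set is the spectrum of a dynamic, trace injective proof if and only if it is in $\mathrm{NTISP}(\mathrm{poly},\mathrm{lin})$.

*Proof.* **(only if):** By Lemmas 6 and 11.

**(if):** Let $S$ be in the class. Take a nondeterministic machine with finitely many binary stacks that starts with a string of $\lambda$ bits on its first stack, least significant on top, and accepts exactly when its value is in $S$. We may assume that it runs in time $O(\lambda^a)$ with stack heights at most $c\lambda$, for integers $a,c\ge1$, and that its initial state is not accepting.

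Distribute the bits of each stack cyclically over $2c$ smaller stacks, and encode each of these as a binary number with a leading $1$. One further coordinate holds the control state and the cyclic positions. Machine configurations are then vectors, and the one-step relation is semilinear. On inputs of length $\lambda$, all coordinates are $O(2^{\lambda/2})$.

*Running the machine.* Let $V_0$ define the one-step relation, and put $V_{j+1}=V_j^+$. For $j\ge1$, each $V_j$ defines reachability in one or more steps. A computation of at most $k^{j+1}$ steps splits into at most $k$ pieces of at most $k^j$ steps. By Lemma 13 and induction, $V_j$ therefore certifies computations of at most $k^j$ steps in time $O(2^{j(k+1)}2^{\lambda/2})$. Take $j=a+1$ and $k=O(\lambda^{a/(a+1)})$. Then the fixed verifier $V_{a+1}$ certifies entire computations in time $2^{\lambda/2+o(\lambda)}$.

*Loading the input.* Consider the semilinear relation from $(u,z)$ to $(4u+\delta,z')$, where $0\le\delta\le3$ and $z'$ is the configuration $z$ with the two bits of $\delta$ pushed on the first stack. Starting from $u=0$ and empty stacks, its transitive closure relates a number $u$ to configurations holding its digits. If $u\ge1$ has $r$ digits in base $4$, this is certified in time
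$$\sum_{i\le r}2^{r-i}\,O(4^i)\le Cu,$$
for a constant $C\ge 1$ depending only on the machine.

Now choose $K=2^h\ge2C+4$, and fix $0\le q<K$. Load $u$, push the $h$ bits of $q$, and require the resulting configuration to reach an accepting one. By Lemma 13, this gives a verifier defining
$$U_q=\{u: Ku+q\in S\}.$$
Every part other than loading takes time $o(u)$. So all sufficiently large members of $U_q$ are certified in time at most $(C+1)u$, which is less than $Ku/2$.

*Fixing the length.* Allow this verifier to idle at the end, and divide its steps into groups of $K/2$. Use two meters, started at time $0$, to compare its output with the number of groups begun. Check them in a last step, which must complete a group. Every exact run now has length $Ku/2$ for some $u\in U_q$, and all sufficiently large $u\in U_q$ occur.

*Reversing.* Reverse all edges and all pairs $(y,x)$, double the weights, and give each edge gain $2$. The registers become the values, with $x_0=t$, and the initial vertex becomes the only final vertex. Add a root with an edge to each formerly final vertex, carrying the pair $(t,t)$ with weight $q$, and gain $q+1$.

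By induction on a run, twice the content of a register is the largest size of a trace that starts with it and follows the reversed run. So a run of length $\ell$ with final clock $t$ gives a route of gain $q+1+2\ell$ and cost $q+2t$. The graph is therefore tight. Its spectrum is contained in $\{Ku+q:u\in U_q\}$, and omits only finitely many members of that set.

The graph is injective because each register is used at most once in an update. It is dynamic because all weights and gains on cycles are positive. Take the union over $q$, add the finitely many missing members of $S$ by single edges, and apply Lemma 6. ∎

We turn to the size functions themselves. Cycles of size $0$ let a route reuse its budget, and the gain can then be used to force long computations. The way we preserve a number below, by running a register up to a bound and resetting it, is the wrapping technique used for hybrid automata [8]. There, guards enforce the resets. Here, an early reset is allowed but loses gain.

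**Lemma 15 (Counting).** Fix $j$, and let $T$ be a set of tuples $(n,u_1,\dots,u_j)$, with $0\le u_i\le n$, that is accepted in nondeterministic space $O(\log(n+2))$. Let $g(n)$ be the number of tuples in $T$ that begin with $n$. Then some injective trace graph has a route of cost $0$ and size function $p+g$, where $p$ is a polynomial with integer coefficients.

*Proof.* We read an injective graph forwards, as a nondeterministic program whose registers hold the entries. A pair $(y,x)$ of weight $c$ is the assignment $x:=y+c$. We keep $x_0$ at $0$, so registers can be incremented, copied and cleared. A route has cost at most $n$ exactly when no register ever exceeds $n$, and we consider only such routes.

A *for loop* clears its own register, executes its body, and may then repeatedly increment the register and execute the body again. It visits an initial part of $0,\dots,n$, and can visit all of it.

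By the standard equivalence of logarithmic space with multi-head automata [7], $T$ is accepted by a nondeterministic machine with $r\ge\max(j,1)$ counters confined to $[0,n]$. The first $j$ counters start at $u_1,\dots,u_j$, and the rest at $0$. Each step increments one counter, decrements it, asserts that it is $0$, asserts that it is $n$, or idles. The case $n=0$ can be detected and answered from the control. If the machine has $Q$ states, every accepted input is accepted within $L=Q(n+1)^r$ steps.

Our program enumerates the tuples $u$ with $j$ nested for loops, and performs one *trial* for each. A trial loads $r$ registers with the initial counters. It uses $r$ more nested for loops, whose innermost body simulates $Q$ steps, to simulate at most $L$ steps in all. The state of the machine is kept in the vertex. A step on the counter $x$ uses an auxiliary register $y$, as follows:

1. clear $y$, and increment $x$ and $y$ together any number of times;
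2. clear $x$, and increment $x$ and $y$ together any number of times.

Suppose that $x$ starts at $v$, that the first loop ends with $x=n$, and that the second ends with $y=n$. Then the loops run $n-v$ and $v$ times, and $x$ is restored.

To assert $x=n$ we omit the first loop, and to assert $x=0$ we omit the second. To increment, we add one increment of $x$ at the end. To decrement, we require the second loop to run at least once and omit its first increment of $x$.

At the end of the trial each counter is incremented any number of times. Every increment of a counter or of $y$ in the trial has gain $2$. There is a further gain of $1$ if the last state is accepting, and there are no other gains.

Divide the history of the counters and of $y$ into *lives*. A life begins when the register is loaded or cleared. It ends when the register is next cleared, or when the trial ends. A trial of $L'\le L$ steps contains $2L'+r$ lives, each ending at a value at most $n$. It therefore makes at most
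$$I(n,u)=n(2L+r)-\sum_i u_i$$
increments. If it makes exactly this many, every life ends at $n$, and the simulation is faithful. If it makes fewer, it loses at least $2$, which the gain for acceptance cannot repay.

Conversely, a faithful simulation padded with idle steps makes exactly $I(n,u)$ increments. So the largest gain of a trial is $2I(n,u)+1$ if $(n,u)\in T$, and $2I(n,u)$ otherwise. These numbers are non-negative, and trials do not affect one another. Summing over all $u$ gives
$$f(n)=\big(2n(2L+r)-jn\big)(n+1)^j+g(n).$$
The faithful route for $n=0$ has cost $0$. ∎

**Theorem 16 (Size Functions).** For $g:\mathbb N\to\mathbb N$, the following are equivalent.

1. For some polynomial $p$ with integer coefficients, $p+g$ is the size function of a proof.
2. The function $g$ is polynomially bounded, and its subgraph $\{(i,n):i<g(n)\}$ is accepted, in binary, in nondeterministic linear space.
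3. For every sufficiently large $k$, the function $(n+2)^k+g(n)$ is the size function of a trace injective proof.

*Proof.* **(1 ⇒ 2):** Let $f=p+g$. Routes of cost at most $n$ pass through only $O((n+2)^{|X|})$ configurations. Since $f(n)$ is finite, a stretch between two occurrences of one configuration has gain $0$, as otherwise it could be repeated. Such stretches can be removed, so $f$ is polynomially bounded.

To test $f(n)>i+p(n)$, accept at once if the right-hand side is negative. Otherwise guess a route edge by edge, storing only the configuration and the gain, truncated at $i+p(n)+1$.

**(2 ⇒ 3):** Choose $J$ and $j$ with $g(n)\le J(n+1)^j$ for all $n$. For $0\le\kappa<J$, let $T_\kappa$ consist of the tuples satisfying
$$\kappa(n+1)^j+\sum_{i=1}^j u_i(n+1)^{i-1}<g(n).$$
Lemma 15 applies to each $T_\kappa$, and their counting functions sum to $g$. Running such programs in sequence, on separate registers apart from $x_0$, adds their size functions. We obtain $p+g$ for some integer polynomial $p$.

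For all large $k$, the polynomial $(n+2)^k-p(n)$ has non-negative coefficients. We add it one monomial at a time. The monomial $n^i$ is obtained from $i$ nested loops, each of which clears its register on entry and increments it before every iteration, with gain $1$ in the innermost body. Lemma 6 now gives the proof.

**(3 ⇒ 1):** Immediate. ∎

We finish with some consequences for a single, fixed proof, with $n$ written in binary.

**Corollary 17.**

1. The spectrum of every dynamic, trace injective proof is in NP, and some such spectrum is NP-complete.
2. Every spectrum is in PSPACE, and the spectrum of some dynamic proof is PSPACE-complete. Unless $\mathrm{NP}=\mathrm{PSPACE}$, it is not the spectrum of any dynamic, trace injective proof.
3. For every finite-valued size function $f$ there is a trace injective proof whose size function $f'$ makes $f+f'$ a polynomial.

*Proof.* (1) Apply Theorem 14. Propositional satisfiability is in $\mathrm{NTISP}(\mathrm{poly},\mathrm{lin})$.

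(2) Guessing a route as in Theorem 16 tests $f(n)>n$ in nondeterministic linear space, whether or not $f$ is finite. For hardness, let $B\subseteq\{0,1\}^*$ be a PSPACE-complete language decidable in linear space, such as the true quantified Boolean formulae. A counter machine decides $w\in B$ in $2^{O(|w|)}$ steps by holding its tapes in counters.

For large enough $k$, the set of numbers with binary expansion $1w0^{k|w|}$, where $w\in B$, is then in $\mathrm{LINC}$. The machine guesses $w$, decides it, and builds the number by repeated doubling in order to compare it with the input. This set is PSPACE-hard, and Theorem 9 applies. The last claim follows from (1).

(3) By Theorem 16, $f$ satisfies condition 2 of that theorem, so $f(n)\le(n+2)^k$ for some $k$. Nondeterministic linear space is closed under complement [9, 15], so $(n+2)^k-f(n)$ satisfies condition 2 as well. Condition 3 supplies $f'$. ∎
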